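# The Tight Confusion-Matrix Bound on Holevo Information Is Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hledík, Sokolowski and Tkačik found a closed formula for the largest mutual information compatible with the confusion matrix of a maximum a posteriori decoder. We ask how far this extends when the channel output is a finite-dimensional quantum state, the decoder is a minimum-error measurement, and information means Holevo information. Their formula then underestimates the tight bound by at most 0.08607… bits, and this constant is optimal. The remaining error cannot be removed. There is an absolute constant $c>0$ such that no algorithm computes the tight bound to within $c$ bits for all rational confusion matrices. This holds even for symmetric matrices with uniform signals and one fixed error probability. The proof encodes Bell correlations in confusion matrices, with a stability estimate independent of the number of answers, and uses the constant-question form of MIP\* = RE.

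## I. Introduction

The confusion matrix of a decoder, meaning the joint distribution $p(x,\hat x)$ of signals and decodes, limits how much information the channel output can contain. For maximum a posteriori decoding of a classical output, Hledík, Sokolowski and Tkačik [1] determined the limit exactly. Their answer is a short formula. It ignores how the errors are distributed within each column, and it is attained by a channel with finitely many outputs.

Here we show that all three properties fail for quantum outputs. The formula remains accurate to within a tenth of a bit, but no computable replacement has an error below a certain positive constant. The results are stated in Sec. II. The accuracy of the formula has a short proof, given in Sec. III. The main argument is in Sec. IV.

### A. Equivocation and the minimal probability of error

Logarithms are to base 2. Let $\phi^*(\epsilon)$ be the piecewise linear function that agrees with $-\log(1-\epsilon)$ wherever $1/(1-\epsilon)$ is an integer. A classical output $Y$ with minimal error probability $\epsilon$ satisfies $H(X|Y)\ge\phi^*(\epsilon)$ [2]–[4]. If the whole confusion matrix is given, then by [1] the smallest possible equivocation is

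$$\Phi_{\rm cl}(p)=\sum_{\hat x}p(\hat x)\,\phi^*(\epsilon_{\hat x}),\qquad \epsilon_{\hat x}=1-\frac{p(\hat x,\hat x)}{p(\hat x)}. \tag{1}$$

Here $p(\hat x)$ is the column sum, and empty columns are omitted.

For a quantum output $B$, comparison with the min-entropy gives $H(X|B)\ge-\log(1-\epsilon)$ [5], [6]. For two equiprobable signals, the bound $H(X|B)\ge2\epsilon$ follows from an inequality of Briët and Harremoës [7]. These results use only the overall error probability. We know of no earlier treatment of the tight bound for a given quantum confusion matrix.

The closest undecidability results concern Bell correlations. Ji, Natarajan, Vidick, Wright and Yuen proved that the quantum value of a game cannot be approximated [8], and Natarajan and Zhang reduced the number of questions to a constant [9]. Fu, Miller and Slofstra proved undecidability of membership in sets of quantum correlations [10].

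### B. Motivation: the information left behind by a decoder

The bound in [1] answers a practical question: given the performance of the best decoder, how much more information could the output contain? The same question arises for a quantum receiver. There the Holevo information gives the rate available to collective measurements at the given signal distribution.

A single measurement, with no choice of setting, seems to leave no room for Bell correlations. We show that optimality of the measurement, together with nearly minimal equivocation, can force it to contain an entire Bell experiment.

## II. Statement of the results

An *ensemble* with $n$ signals is a family of positive operators $\rho_x$ on a finite-dimensional space, with $\rho=\sum_x\rho_x$ of trace one. Its equivocation is

$$H(X|B)=\operatorname{tr}\rho\log\rho-\sum_x\operatorname{tr}\rho_x\log\rho_x,$$

and its Holevo information is $H(X)-H(X|B)$. A measurement (POVM) $\{M_{\hat x}\}$ has confusion matrix $p(x,\hat x)=\operatorname{tr}\rho_xM_{\hat x}$. It is *optimal* if it minimizes the error probability $\epsilon$. By [11], [12], this holds exactly when some operator $\Gamma$ satisfies

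$$\Gamma\ge\rho_x,\qquad M_x(\Gamma-\rho_x)=0\qquad\text{for all }x. \tag{2}$$

In that case $\operatorname{tr}\Gamma=1-\epsilon$ and $p(x,\hat x)\le p(\hat x,\hat x)$. From now on, a *confusion matrix* is a joint distribution with this last property. Each such matrix arises from a classical channel. Define

$$\Phi(p)=\inf\{H(X|B):\ \text{some optimal measurement has confusion matrix }p\},$$

where the dimension is unrestricted. The tight upper bound on Holevo information is then $H(X)-\Phi(p)$.

**Theorem 1.** *Let $\kappa=1-\log e+\log\log e=0.08607\ldots$ For every confusion matrix,*

$$\Phi_{\rm cl}(p)-\kappa\ \le\ -\sum_{\hat x}p(\hat x)\log(1-\epsilon_{\hat x})\ \le\ \Phi(p)\ \le\ \Phi_{\rm cl}(p). \tag{3}$$

*The supremum of $\Phi_{\rm cl}-\Phi$ equals $\kappa$.*

**Theorem 2.** *There are absolute constants $c>0$ and $K\ge3$ such that no algorithm, given a rational confusion matrix $p$ of arbitrary size, always returns a number within $c$ of $\Phi(p)$. This remains true for symmetric matrices with uniform marginals and $\epsilon_{\hat x}=1/K$ for every $\hat x$.*

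**Corollary.**

*(a) There is no computable function $d(n)$ such that every rational confusion matrix with $n$ signals has a realization of dimension at most $d(n)$ with equivocation at most $\Phi(p)+c/2$.*

*(b) There is a confusion matrix with ten signals, and irrational entries, for which the infimum $\Phi(p)$ is not attained.*

### A. Comments on the results

By Theorem 1, the formula $\Phi_{\rm cl}-\kappa/2$ approximates $\Phi$ to within $0.0431$ bits. By Theorem 2, no computable formula achieves accuracy $c$. The hard matrices all have the same classical bound, $\Phi_{\rm cl}=2/K$, so the difficulty lies entirely in their off-diagonal entries. Part (a) of the corollary contrasts with the construction in [1], which needs at most $n2^{n-1}$ outputs.

It matters that we use Holevo information. If all $\epsilon_{\hat x}\le1/2$, the outcome $Y$ of any measurement satisfies $H(X|Y)\ge\phi^*(\epsilon)=\Phi_{\rm cl}(p)$. In that range, formula (1) remains exact for accessible information.

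### B. Example calculation

Fix a rational $\epsilon\in(0,1/2)$ and write $1-\epsilon=d/n$ with $n$ even. We give two confusion matrices with uniform marginals and all $\epsilon_{\hat x}=\epsilon$.

For the first, take $u_x=d^{-1/2}(e^{2\pi ijx/n})_{j=0}^{d-1}$ and put

$$\rho_x=\frac1n|u_x\rangle\langle u_x|,\qquad M_x=\frac dn|u_x\rangle\langle u_x|,\qquad \Gamma=\frac In .$$

Condition (2) holds, and $H(X|B)=\log(n/d)$. By (3), this matrix has $\Phi=-\log(1-\epsilon)$.

For the second, divide the signals into pairs and let each pair form a binary symmetric channel with error $\epsilon$. In any realization, the sum of the two measurement operators of a pair acts as the identity on that pair's states and annihilates all others. Different pairs therefore have orthogonal supports. Applying [7] to each pair gives $H(X|B)\ge2\epsilon$, so $\Phi=2\epsilon=\Phi_{\rm cl}$.

For $n=6$ and $\epsilon=1/3$, the two matrices have identical diagonals and marginals, yet their values of $\Phi$ are $0.585$ and $0.667$ bits.

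## III. A quick proof of Theorem 1

Restricting to the support of $\rho$ and compressing the measurement changes neither the confusion matrix nor optimality. We may therefore assume $\Gamma\ge\rho/n>0$. Define

$$\psi=\Gamma^{1/2},\qquad A_x=\psi^{-1}\rho_x\psi^{-1},$$

so that $0\le A_x\le1$. With $D(P\|Q)=\operatorname{tr}P(\log P-\log Q)$, we have

$$H(X|B)=D(\rho\|\Gamma)-\sum_xD(\rho_x\|\Gamma).$$

Relative entropy is at most the sandwiched Rényi divergence of order two [13]. For nonzero $\rho_x$, this reads

$$D(\rho_x\|\Gamma)\le(\operatorname{tr}\rho_x)\log\frac{\operatorname{tr}\rho_xA_x}{\operatorname{tr}\rho_x}\le-\operatorname{tr}\rho_x(1-A_x).$$

Consequently

$$H(X|B)\ \ge\ D(\rho\|\Gamma)+\sum_x\operatorname{tr}\psi A_x\psi(1-A_x). \tag{4}$$

Discard the nonnegative sum and apply data processing with the measurement $M$. Since $\operatorname{tr}\rho M_{\hat x}=p(\hat x)$ and $\operatorname{tr}\Gamma M_{\hat x}=p(\hat x,\hat x)$, we obtain the middle inequality of (3). This is the usual min-entropy argument, applied separately to each decode.

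The last inequality of (3) is the tightness statement of [1]. For the first, note that the largest distance between $-\log$ and its chord over $[u,ru]$ depends only on $r$ and increases with $r$. Hence $\phi^*(\epsilon)+\log(1-\epsilon)$ is largest on $[0,1/2]$, where it equals $2\epsilon+\log(1-\epsilon)$ and has maximum $\kappa$. The first example in Sec. II-B approaches this maximum. ∎

## IV. Proof by encoding of correlations

Fix $K\ge3$ questions and a finite answer set $\mathcal A$. A *table* $w$ consists of probability distributions $w_{qr}(a,b)$ on $\mathcal A^2$, one for each pair of questions, such that

$$w_{qr}(a,b)=w_{rq}(b,a),\qquad \sum_bw_{qr}(a,b)=w_q(a),\qquad w_{qq}(a,a)=w_q(a).$$

The marginal $w_q$ is thus independent of $r$, and equal questions receive equal answers.

A *quantum correlation* has the form $\langle\xi|N_{q,a}\otimes N'_{r,b}|\xi\rangle$, for a unit vector $\xi$ and POVMs on finite-dimensional spaces. A table is *tracial* if it is a convex combination of tables

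$$w_{qr}(a,b)=\tfrac1d\operatorname{tr}R_{q,a}R_{r,b}, \tag{5}$$

where each $\{R_{q,a}\}_a$ is a projective measurement on $\mathbb C^d$.

Take the signals to be the pairs $(q,a)$, and define

$$p_w\big((q,a),(r,b)\big)=w_{qr}(a,b)\times\begin{cases}(K-1)/K^2,&q=r,\\[2pt] 1/\big(K^2(K-1)\big),&q\ne r.\end{cases} \tag{6}$$

This is a symmetric confusion matrix with marginals $w_q(a)/K$ and all $\epsilon_{\hat x}=1/K$. Put

$$t=\frac K{K-1}\le\frac32 .$$

Theorem 1 gives $\log t\le\Phi(p_w)\le\log t+\kappa$. We show that the position of $\Phi(p_w)$ in this interval detects whether $w$ is close to a quantum correlation.

The construction uses the regular simplex. Its rigidity as a family of projections with scalar sum is due to Kruglyak, Rabanovich and Samoilenko [14], and Mančinska, Prakash and Schafhauser used such families for robust self-testing [15]. We need a direct estimate from entropy that is uniform in $|\mathcal A|$.

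### Proposition 1: tracial tables give minimal equivocation

*Let $w$ be a table and $w^0$ a tracial table, with $w\ge(1-\lambda)w^0$ entrywise for some $\lambda\in[0,1]$. Then $\Phi(p_w)\le\log t+\lambda\kappa$.*

*Proof.* Suppose first that $w=w^0$ has the form (5). Let $v_1,\dots,v_K\in\mathbb C^{K-1}$ be unit vectors with pairwise inner products $-1/(K-1)$. They satisfy $\sum_q|v_q\rangle\langle v_q|=tI$. Put

$$P_{q,a}=|v_q\rangle\langle v_q|\otimes R_{q,a},\qquad \rho_{q,a}=\frac{P_{q,a}}{Kd},\qquad M_{q,a}=\frac{P_{q,a}}t .$$

Condition (2) holds with $\Gamma=I/(Kd)$, and the confusion matrix is (6). The average state is maximally mixed in dimension $(K-1)d$, so

$$H(X|B)=\log(Kd)-\log\big((K-1)d\big)=\log t .$$

Weighted direct sums of ensembles preserve (2), and they average both the confusion matrix and the equivocation. Hence $\Phi$ is convex, and $\Phi(p_{w^0})=\log t$ for every tracial table.

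For $\lambda>0$, write $w=(1-\lambda)w^0+\lambda w^1$. Then $w^1$ is a table, so $\Phi(p_{w^1})\le\log t+\kappa$. Convexity completes the proof. ∎

### Proposition 2: nearly minimal equivocation forces a quantum correlation

*Suppose that an ensemble has an optimal measurement with confusion matrix $p_w$, and that $H(X|B)=\log t+\delta$. Then some quantum correlation $w'$ satisfies*

$$\max_{q,r}\|w_{qr}-w'_{qr}\|_1\le C_0K^{5/2}\delta^{1/4},$$

*where $C_0$ is absolute. In particular, it does not depend on $|\mathcal A|$ or on the dimension.*

*Proof.* We may assume $\delta\le1$. Write $\|\cdot\|$ for the Hilbert–Schmidt norm and $\|\cdot\|_1$ for the trace norm. The notation $X\approx Y$ means $\|X-Y\|=O(\delta^{1/2})$, and all implied constants are absolute.

Use $\psi$ and $A_x$ from Sec. III, acting on the output space $\mathcal H$. Since $\operatorname{tr}\Gamma=1/t$, the operator $t\Gamma$ is a state, and (4) gives

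$$D(\rho\|t\Gamma)\le\delta,\qquad \sum_x\operatorname{tr}\psi A_x\psi(1-A_x)\le\delta. \tag{7}$$

Let $\mathcal K=\bigoplus_x\mathcal H$, and let $\Delta$ take the block-diagonal part of an operator on $\mathcal K$. The map $\Delta$ contracts both norms.

**Step 1: an approximate tight frame.** Define the row operator $T_0:\mathcal K\to\mathcal H$ and two positive operators by

$$T_0=(A_x^{1/2})_x,\qquad S=T_0T_0^*=\sum_xA_x,\qquad \Psi=\bigoplus_xA_x^{1/2}\psi A_x^{1/2}.$$

Then $\|\Psi\|\le\|\psi T_0\|=1$. By (7),

$$\|\psi T_0-T_0\Psi\|^2=\sum_x\|(1-A_x)\psi A_x^{1/2}\|^2\le\delta .$$

The operator norm of $T_0$ may grow with the number of signals, so we truncate its singular values. Put

$$g=\min\{1,(t/S)^{1/2}\},\qquad T=gT_0,\qquad Z=T^*T .$$

Then $0\le Z\le t$, and each block $T_x=gA_x^{1/2}$ is a contraction.

For Hermitian $L$ and a 1-Lipschitz function $f$, we have $\|[f(L),X]\|\le\|[L,X]\|$, as one sees in an eigenbasis of $L$. Apply this to

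$$L=\begin{pmatrix}0&T_0\\T_0^*&0\end{pmatrix},\qquad X=\psi\oplus\Psi .$$

Taking $f$ to be the absolute value, and then truncation to $[-\sqrt t,\sqrt t]$, gives

$$S^{1/2}\psi\approx\psi S^{1/2},\qquad \psi T\approx T\Psi. \tag{8}$$

Next, measure $\rho=\psi S\psi$ and $t\Gamma$ with the spectral projections $E_s$ of $S$. Data processing and the Hellinger lower bound on relative entropy give

$$\sum_s\big(\|S^{1/2}\psi E_s\|-\sqrt t\,\|\psi E_s\|\big)^2\le\delta .$$

The number $\|S^{1/2}\psi E_s\|$ differs from $\sqrt s\,\|\psi E_s\|$ by at most $\|[S^{1/2},\psi]E_s\|$. By (8) and the triangle inequality in $\ell_2$, we obtain $\psi S^{1/2}\approx\sqrt t\,\psi$.

Each of $1-g$, $(1-g)S^{1/2}$ and $t-g^2S$ is a function of $S$ bounded in absolute value by a constant times $|S^{1/2}-\sqrt t|$. Therefore

$$\psi g\approx\psi,\qquad \psi T\approx\psi T_0,\qquad \psi TT^*\approx t\psi. \tag{9}$$

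Combining (8) and (9), and using that $T$ has bounded operator norm,

$$\Psi Z\approx T^*\psi T\approx Z\Psi,\qquad \Psi Z^2\approx t\,\Psi Z. \tag{10}$$

Finally, $T_x$ and $A_x^{1/2}$ are contractions, so

$$\|T_x^*\psi T_x-A_x^{1/2}\psi A_x^{1/2}\|\le2\|\psi(T_x-A_x^{1/2})\| .$$

Summing squares and using (9) gives $\Delta(T^*\psi T)\approx\Psi$. With (10), this yields

$$\Psi\,\Delta(Z)\approx\Psi. \tag{11}$$

**Step 2: the frame determines the optimal measurement.** Let $J:\mathcal H\to\mathcal K$ be the isometry with components $M_y^{1/2}$, and put

$$\Xi=J\psi T_0,\qquad \Sigma=\Delta(\Xi).$$

The blocks of $\Xi$ record the confusion matrix:

$$\|\Xi_{yx}\|^2=\|M_y^{1/2}\psi A_x^{1/2}\|^2=p_w(x,y). \tag{12}$$

Condition (2) gives $M_x^{1/2}\psi A_x=M_x^{1/2}\psi$, which says that $\Sigma T_0^*=J\psi$. Thus $\Sigma Z=J\psi gT$. By (9), and then by taking diagonal blocks,

$$\Sigma Z\approx\Xi,\qquad \Sigma\,\Delta(Z)\approx\Sigma. \tag{13}$$

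Consider the block-diagonal Hermitian operator

$$G=\Sigma^*\Sigma-\Psi^2/t .$$

We claim that $\|G\|_1=O(\delta^{1/2})$. We use the fact that $X\approx Y$ implies $\|X^*X-Y^*Y\|_1=O(\delta^{1/2})$ when $\|X\|$ and $\|Y\|$ are bounded.

By (9) and (13), the operator $Z\Sigma^*\Sigma Z$ is within $O(\delta^{1/2})$ of $T^*\Gamma T$ in trace norm. By (9) and (10), so is $Z\Psi^2Z/t$. Hence $\|ZGZ\|_1=O(\delta^{1/2})$. The diagonal blocks of $ZGZ$ are

$$Z_{xx}G_xZ_{xx}+\sum_{y\ne x}Z_{xy}G_yZ_{yx}. \tag{14}$$

By (11) and (13), the first terms in (14) differ from $G_x$ by $O(\delta^{1/2})$ in total trace norm. For the remaining terms, observe that

$$\sum_{x\ne y}Z_{yx}Z_{xy}=(Z^2)_{yy}-Z_{yy}^2\le tZ_{yy}-Z_{yy}^2\le\frac{t^2}4\le\frac9{16}.$$

Since $\|Z_{xy}G_yZ_{yx}\|_1\le\operatorname{tr}\big(|G_y|Z_{yx}Z_{xy}\big)$, their total trace norm is at most $\frac9{16}\|G\|_1$. Therefore

$$\|G\|_1\le\tfrac9{16}\|G\|_1+O(\delta^{1/2}),$$

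which proves the claim. This is where we need an error probability below $1/2$.

Write $\Sigma=U|\Sigma|$ with $U$ a block-diagonal unitary. The Powers–Størmer inequality $\|P^{1/2}-Q^{1/2}\|^2\le\|P-Q\|_1$ for positive operators [16] gives

$$U^*\Sigma=\Psi/\sqrt t+O(\delta^{1/4}). \tag{15}$$

From here on, operator error terms are measured in the Hilbert–Schmidt norm.

**Step 3: the complementary frame contains the table.** Put

$$F=1-Z/t,\qquad \Omega=t^{-1/2}\,U^*(t\Sigma-\Xi).$$

Then $0\le F\le1$. Equations (10), (13) and (15) give

$$F\Psi F\approx F\Psi\approx\Psi F=\Omega+O(\delta^{1/4}). \tag{16}$$

Passing from $\Xi$ to $t\Sigma-\Xi$ multiplies the diagonal blocks by $t-1=1/(K-1)$ and changes the sign of the others. So (6) and (12) give, for all pairs of signals,

$$\|\Omega_{(r,b),(q,a)}\|^2=K^{-3}\,w_{qr}(a,b). \tag{17}$$

In particular, $\|\Omega\|^2=1/K$.

Let $\Pi_{q,a}$ be the block projections of $\mathcal K$, and set $\Pi_q=\sum_a\Pi_{q,a}$ and $F_q=\Pi_qF\Pi_q$. Distinct answers to the same question are never confused, so $\Pi_q\Xi\Pi_q=\Sigma\Pi_q$. By (15),

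$$\Pi_q\Omega\Pi_q=\frac{t-1}{\sqrt t}\,U^*\Sigma\Pi_q=\frac1K\Psi\Pi_q+O(\delta^{1/4}).$$

Comparison with (16) shows that

$$\|\Psi\Pi_q(KF_q-1)\|=O(K\delta^{1/4}). \tag{18}$$

**Step 4: construction of the correlation.** Define

$$h_q=\Pi_q\max\{1,KF_q\}^{-1/2},\qquad V_q=\sqrt K\,F^{1/2}h_q,\qquad \omega=\sqrt K\,F^{1/2}\Psi F^{1/2}.$$

Each $V_q$ is a contraction, because $V_q^*V_q=Kh_qF_qh_q\le1$. Since $|1-\max\{1,s\}^{-1/2}|\le|s-1|$, equation (18) gives

$$\Psi h_q=\Psi\Pi_q+O(K\delta^{1/4}).$$

We now use (16), this estimate and its adjoint to obtain

$$V_r^*\omega V_q=K^{3/2}\,h_rF\Psi Fh_q=K^{3/2}\,\Pi_r\Omega\Pi_q+O(K^{5/2}\delta^{1/4}). \tag{19}$$

Here we first replace $F\Psi F$ by $F\Psi$ to remove $h_q$, and then replace $F\Psi$ by $\Psi F$ to remove $h_r$.

Put $\eta=K^{5/2}\delta^{1/4}$. We may assume that $\eta$ is smaller than a suitable absolute constant, since otherwise the proposition is trivial. By (17), the main term in (19) has norm one, and its squared block norms are the numbers $w_{qr}(a,b)$. It follows that $\|\omega\|\ge1-O(\eta)$. Also, by (16),

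$$\|\omega\|^2=K\operatorname{tr}(\Psi F\Psi F)\le K\|\Psi F\|^2\le1+O(\eta).$$

Set $N_{q,a}=V_q\Pi_{q,a}V_q^*$, so that $\sum_aN_{q,a}\le1$. Then

$$\frac{\operatorname{tr}(\omega^*N_{r,b}\,\omega N_{q,a})}{\|\omega\|^2}=\frac{\|\Pi_{r,b}V_r^*\omega V_q\Pi_{q,a}\|^2}{\|\omega\|^2}. \tag{20}$$

By (19) and Cauchy–Schwarz, these numbers are within $O(\eta)$ of $w_{qr}$ in $\ell_1$.

Complete each family $\{N_{q,a}\}_a$ to a POVM by adding the remainder to one answer. This only increases the left side of (20), and it brings the total to one, so it changes the array by $O(\eta)$ in $\ell_1$. The result is a quantum correlation: the shared state is the vectorization of $\omega/\|\omega\|$, and one party uses the transposed POVMs. ∎

### Reduction from the halting problem

A *game* consists of a rational distribution on pairs of questions and a set of accepted answer pairs for each of them. The *value* of a table or correlation is its acceptance probability. We use the following form of MIP\* = RE [8], due to Natarajan and Zhang [9]; see also its synchronous formulation in [17].

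> There are an integer $K$ and an algorithm that maps each Turing machine to a game with $K$ questions and a finite answer set. If the machine halts, there are tracial tables of value arbitrarily close to $1$. If it does not halt, every quantum correlation has value at most $1/2$.

Adding unused questions, we may take $K\ge3$.

*Proof of Theorem 2.* Choose a rational $\gamma\in(0,1/3)$ with $C_0K^{5/2}\gamma^{1/4}<1/4$, and put $c=\lambda=\gamma/4$. Given a machine, construct its game, and set

$$m=|\mathcal A|,\qquad N=\lceil(m^2+m)/\lambda\rceil .$$

Compute the finite list $\mathcal L$ of all tables with entries in $N^{-1}\mathbb Z$, positive marginals and value at least $3/4$.

Suppose that the machine does not halt. Each $w\in\mathcal L$ is then at distance at least $1/4$ from every quantum correlation, in the distance of Proposition 2. Hence

$$\Phi(p_w)\ge\log t+\gamma\qquad\text{for all }w\in\mathcal L. \tag{21}$$

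Suppose that the machine halts, and take a tracial table $w^0$ of value at least $0.9$. We round it to a member of $\mathcal L$. By the choice of $N$, there are integers

$$n_q(a)\ge(1-\lambda)Nw^0_q(a)+m\qquad\text{with}\qquad\sum_an_q(a)=N .$$

For $q<r$, the integer matrix $\lceil(1-\lambda)Nw^0_{qr}(a,b)\rceil$ has row sums at most $n_q(a)$ and column sums at most $n_r(b)$. Add a nonnegative integer matrix to make these sums exact, and divide by $N$.

These matrices, their transposes and the marginals $n_q(a)/N$ form a table $w\ge(1-\lambda)w^0$. Its value is at least $0.9(1-\lambda)>3/4$, so $w\in\mathcal L$. Proposition 1 gives

$$\Phi(p_w)\le\log t+\gamma/4\qquad\text{for some }w\in\mathcal L. \tag{22}$$

To make the signals uniform, refine each $w\in\mathcal L$ by splitting answer $a$ of question $q$ into $Nw_q(a)$ equally likely labels, independently for distinct questions. Each question then has $N$ equiprobable answers.

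Applying the same splitting to $w^0$ preserves the entrywise inequality. It also preserves traciality, since it only tensors the measurements with diagonal ones. Conversely, merging labels preserves quantum correlations and does not increase distance. So (21) and (22) hold for the refined tables too. Their confusion matrices are rational and symmetric, with uniform marginals and all $\epsilon_{\hat x}=1/K$.

Now run a hypothetical algorithm of accuracy $c$ on these finitely many matrices. If the machine halts, some output is at most $\log t+\gamma/2$. If it does not, every output is at least $\log t+3\gamma/4$. Comparison with a fixed rational number between these two values would decide the halting problem. ∎

### Dimension of the output

*Proof of the corollary.* (a) For rational $p$ and fixed dimension, the tuples $(\rho_x,M_x,\Gamma)$ that realize $p$ and satisfy (2) form a compact set defined by rational polynomial conditions. Tarski's procedure decides which small rational boxes meet this set. Entropy is computable and has a computable modulus of continuity. The minimum equivocation in any given dimension is therefore computable to any accuracy, and a function $d(n)$ as in the statement would contradict Theorem 2.

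(b) Take $K=5$ and $\mathcal A=\{0,1\}$. Let $w^\alpha$ be the table determined by

$$w_q(0)=\alpha,\qquad w_{qr}(0,0)=\frac{\alpha(5\alpha-1)}4\quad(q\ne r),\qquad \Big|\alpha-\frac12\Big|<\frac{\sqrt5}{10}.$$

Dykema, Paulsen and Prakash [18, Theorem 4.2 and its proof] showed that $w^\alpha$ is tracial for rational $\alpha$, and is not a quantum correlation for irrational $\alpha$.

Fix an irrational $\alpha$. All marginals, and all entries with $q\ne r$, are positive. So for each $\lambda>0$ we have $w^\alpha\ge(1-\lambda)w^{\alpha'}$ for a nearby rational $\alpha'$. Proposition 1 gives $\Phi(p_{w^\alpha})=\log(5/4)$. If an ensemble attained this value, Proposition 2 with $\delta=0$ would make $w^\alpha$ a quantum correlation. ∎

## V. Discussion

For quantum outputs, the formula of [1] is correct up to $\kappa$, and no algorithm reduces the worst-case error below a positive constant.

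The absolute constant comes from two facts. The games have a bounded number of questions, and Proposition 2 loses nothing as the number of answers grows. With the original theorem of [8] in place of [9], the same reduction gives uncomputability when the desired accuracy is part of the input.

We have not obtained a numerical value for $c$, which depends on the number of questions in [9]. The infimum of the worst-case errors achievable by algorithms lies between $c$ and $\kappa/2$, and determining it remains open. Theorem 2 also uses confusion matrices of unbounded size, and it makes no claim about any fixed number of signals.
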